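# Sharp Attenuation Bounds for Robust Incentive Stackelberg Mean Field Linear-Quadratic Differential Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines how far the disturbance attenuation level can be lowered, in the worst case over the coefficients, in the incentive Stackelberg mean field game of Xiang and Shi. The leader announces one affine incentive with deterministic coefficients. A large number of followers then play an open-loop Nash equilibrium against whichever disturbance acts. Let $n$ be the state dimension, let $m_L,m_F$ be the numbers of leader's and follower's inputs per follower, and let $s\le n$ bound the rank of the control coefficient in the leader's diffusion. If $m_L>n+s$, the best level under incentives is at most $\sqrt\kappa$ times the best level under direct feedback control, where
$$\kappa=\max\Big\{1,\ \frac{\min\{3n,\,m_L+m_F\}-n-s}{m_L-n-s}\Big\}.$$
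This constant is optimal for all such dimensions. If $m_L\le n+s$, we construct models in which direct feedback removes almost all of the open-loop gain, while no incentive of this form removes more than an arbitrarily small fraction. Finally, in a scalar example, the incentive designed for the saddle-point disturbance guarantees only an arbitrarily poor level once the followers respond to other disturbances.

**Keywords:** Mean field games, incentive Stackelberg game, $H_\infty$ constraint, attenuation level, lower bound

## 1 Introduction

In an incentive Stackelberg game, the leader commits to a rule that ties her action to those of the followers, in order to make her preferred outcome optimal for them. Ho et al. [5] described such problems from the viewpoint of control. Zheng and Başar [14] constructed affine incentives geometrically, by making them tangent to a level set of the follower's cost. Başar [1] treated stochastic problems, with slopes that may depend nonlinearly on the available information. Sanjari et al. [9] considered many followers. More recently, Matt et al. [7] optimized a fixed bilinear incentive for a myopic follower, and Li et al. [6] studied a leader who guards against the followers' choice of equilibrium.

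Incentives under an $H_\infty$ constraint were studied by Mukaidani et al. [8] and by Xiang and Shi [12]. The work closest to ours is [13], which treats a linear-quadratic mean field model. Its authors solve the leader's team problem for levels $\gamma$ above the open-loop gain $\hat\gamma$. They then obtain an affine incentive, provided that a differential-algebraic system, called the CC-incentive system, has a solution. The followers' behavior is checked at the saddle-point disturbance. In economics, Hansen and Sargent [4] and Dennis [3] studied robust leaders who face forward-looking agents, with the dynamics of the private sector given.

It is classical that state feedback reaches a level $\gamma^*$ which may be far below $\hat\gamma$; see Başar and Bernhard [2]. The incentives of [13] contain state feedback, so one may hope to replace $\hat\gamma$ by $\gamma^*$. However, an attenuation level is a guarantee for *every* disturbance. When the disturbance changes, so do the followers' forecasts and hence their present actions. We therefore study the best level $\gamma_I$ that can be guaranteed when the followers are in open-loop Nash equilibrium for each disturbance. As in [13], the incentive matrix is deterministic and common to all followers.

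Our contributions, under the boundedness and definiteness assumptions of [13], are the following.

- Firstly, if $m_L>n+s$, then $\gamma^*\le\gamma_I\le\sqrt\kappa\,\gamma^*$ (Theorem 4.2). No CC-incentive system has to be solvable, and for large $N$ the followers have a unique, exact equilibrium. In particular, $\gamma_I=\gamma^*$ whenever $m_L\ge3n$.

- Secondly, if $m_L\le n+s$, the threshold $\hat\gamma$ cannot be lowered by any fixed factor. For every $\varepsilon>0$ there is a model with $\gamma^*\le\varepsilon\hat\gamma$ and $(1-\varepsilon)\hat\gamma\le\gamma_I\le\hat\gamma$ (Theorem 5.1).

- Thirdly, if $n+s<m_L<3n$, the factor $\sqrt\kappa>1$ cannot be reduced (Theorem 5.2). Hence $m_L\ge3n$ is exactly the condition under which $\gamma_I=\gamma^*$ for all models of given dimensions.

- Finally, we give scalar models with $\hat\gamma$ close to $1$ in which the CC-incentive system is solvable at every design level $\gamma>\hat\gamma$. The level that the resulting incentive guarantees in our sense is arbitrarily large (Theorem 6.1).

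The value of $\kappa$ comes from a dimension count. At each time, an affine incentive confines the follower's cost gradient to a subspace of dimension $m_L$. In the worst case, forecasts occupy $n$ of these dimensions, and $s$ more are needed at all times to control the noise. The rest of a feedback of rank at most $2n$ must take turns in the dimensions that remain.

Two ingredients of the upper bound are borrowed. Rapid switching is the chattering principle of relaxed control [11], and time-sharing of inputs is familiar from actuator scheduling [10]. An incentive that cancels a follower's influence on his own state appears in a special case in [13, Example 6.1]. To our knowledge, the comparison between $\gamma_I$ and $\gamma^*$ and the matching lower bounds are new.

Section 2 states the problem. Section 3 characterizes $\gamma^*$, and Section 4 proves the upper bound. Section 5 contains the lower bounds, Section 6 the scalar example, and Section 7 the conclusions.

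## 2 Preliminaries

Let $W_0,\dots,W_N$ be independent scalar Brownian motions on $[0,T]$, with augmented filtration $(\mathcal F_t)$. Controls and disturbances belong to the space $L^2_{\mathcal F}$ of progressively measurable processes with $\|f\|^2=\mathbb E\int_0^T|f|^2dt<\infty$. Matrices carry the Frobenius norm $|\cdot|$, and $|x|_Q^2=x^\top Qx$. The range of a matrix is $\mathcal R(\cdot)$, and $R\gg0$ means uniformly positive definite. The constant $M$ may change from line to line.

The leader applies $u_{0i}\in\mathbb R^{m_L}$ to follower $i$, who chooses $u_{1i}\in\mathbb R^{m_F}$. Put $m=m_L+m_F$, $w_i=\mathrm{col}[u_{0i},u_{1i}]$, and
$$w=\mathrm{col}[\bar u_0,\bar u_1]=\frac1N\sum_iw_i,\qquad \bar x=\frac1N\sum_ix_i .$$
The states in [13] take values in $\mathbb R^n$ and satisfy
$$\begin{aligned}dx_0&=(Ax_0+B\bar u_0+F\bar x+H\bar u_1+Ev)\,dt+(Cx_0+D\bar u_0+O\bar x)\,dW_0,& x_0(0)&=\xi,\\ dx_i&=(\tilde Ax_i+\mathbf Bw_i+\tilde F\bar x)\,dt+\sigma\,dW_i,& x_i(0)&=x,\end{aligned}\tag{2.1}$$
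where $\mathbf B=(\tilde H,\tilde B)$ and $v$ is the disturbance. With $\bar R=\mathrm{diag}(R_0,R_1)$ and $\tilde R=\mathrm{diag}(\tilde R_0,\tilde R_1)$, the costs are
$$\begin{aligned}\mathcal J_0^\gamma(w,v)&=\mathcal C(w,v)-\gamma^2\|v\|^2,\\ \mathcal C(w,v)&=\mathbb E\Big\{\int_0^T\big(|x_0-\Gamma_1\bar x|_Q^2+|w|_{\bar R}^2\big)dt+|x_0(T)-\Gamma_2\bar x(T)|_G^2\Big\},\\ \mathcal J_i&=\mathbb E\Big\{\int_0^T\big(|x_i-\tilde\Gamma_1\bar x|_{\tilde Q}^2+|w_i|_{\tilde R}^2\big)dt+|x_i(T)-\tilde\Gamma_2\bar x(T)|_{\tilde G}^2\Big\}.\end{aligned}$$
The disturbance weight $R_2\gg0$ of [13] has been absorbed into $E$. The following assumptions are in force throughout.

**(A1)** All coefficients are deterministic, measurable and bounded.

**(A2)** $Q,G,\tilde Q,\tilde G\ge0$ and $\bar R,\tilde R\gg0$.

Let $n,m_L,m_F\ge1$ and $0\le s\le n$. A model has *type* $(n,m_L,m_F,s)$ if $\operatorname{rank}D(t)\le s$ for a.e. $t$. The choice $s=n$ imposes no restriction. The dimension of $v$ is arbitrary.

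The pair $X=\mathrm{col}[x_0,\bar x]$ satisfies
$$dX=(\bar AX+\bar Bw+\bar Ev)\,dt+(\bar CX+\bar Dw)\,dW_0+\frac{\bar\sigma}N\sum_{i=1}^NdW_i,\tag{2.2}$$
where $\bar E=\mathrm{col}[E,0]$, $\bar\sigma=\mathrm{col}[0,\sigma]$, and
$$\bar A=\begin{pmatrix}A&F\\0&\tilde A+\tilde F\end{pmatrix},\quad\bar B=\begin{pmatrix}B&H\\\tilde H&\tilde B\end{pmatrix},\quad\bar C=\begin{pmatrix}C&O\\0&0\end{pmatrix},\quad\bar D=\begin{pmatrix}D&0\\0&0\end{pmatrix}.$$
The *homogeneous system* is (2.2) with $X(0)=0$ and $\sigma=0$. We write $\mathcal C^0$ for the corresponding value of $\mathcal C$. Let $\hat\gamma\ge0$ be the least number such that $\mathcal C^0(0,v)\le\hat\gamma^2\|v\|^2$ for all $v$. By the bounded real lemma [13, Proposition 3.3], this is the threshold used in [13].

**Definition 2.1.** An *affine incentive* is a rule
$$u_{0i}=Lu_{1i}+\zeta x_0+\eta\bar x=Lu_{1i}+KX,\qquad1\le i\le N,\tag{2.3}$$
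where $L$ and $K=(\zeta,\eta)$ are bounded, measurable, deterministic and independent of $N$. Given (2.3) and $v$, an *equilibrium* is a profile $(u_{1i})$ in which each $u_{1i}$ minimizes $\mathcal J_i$ over $L^2_{\mathcal F}$, the processes $v$ and $u_{1j}$, $j\ne i$, being fixed.

This is the incentive form (4.2) of [13], with the mean field read as the actual state average.

**Definition 2.2.** An affine incentive is *$\gamma$-robust* if, for every sufficiently large $N$, there is $c_N<\infty$ such that every $v$ admits an equilibrium with $\mathcal J_0^\gamma\le c_N$. The *incentive attenuation level* $\gamma_I$ is the infimum of the $\gamma>0$ for which such an incentive exists.

**Remark 2.1.** This definition lets the leader select the equilibrium and lets $c_N$ grow with $N$, which strengthens the lower bounds. Our upper bound uses neither freedom.

## 3 The leader's team problem

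Suppose first that the leader controls $w$ directly. The Riccati equation of [13] is
$$\begin{cases}\dot P+P\bar A+\bar A^\top P+\bar C^\top P\bar C+\bar Q+\gamma^{-2}P\bar E\bar E^\top P-\Theta_\gamma^\top R_P\Theta_\gamma=0,\qquad P(T)=\bar G,\\ R_P:=\bar R+\bar D^\top P\bar D\gg0,\qquad\Theta_\gamma:=-R_P^{-1}(\bar B^\top P+\bar D^\top P\bar C),\end{cases}\tag{3.1}$$
where $|X|^2_{\bar Q}=|x_0-\Gamma_1\bar x|^2_Q$ and $|X|^2_{\bar G}=|x_0-\Gamma_2\bar x|^2_G$. Every solution is nonnegative, since it solves the Lyapunov equation of the feedback $\Theta_\gamma$ with nonnegative data.

If $P$ exists on $[0,T]$, put $V_\gamma=|X(0)|^2_{P(0)}$. For $\gamma>\hat\gamma$ this is the limiting team value of [13]. Itô's formula gives
$$\mathcal J_0^\gamma(w,v)=V_\gamma+\frac1N\int_0^T|\bar\sigma|_P^2\,dt+\big\|R_P^{1/2}(w-\Theta_\gamma X)\big\|^2-\gamma^2\big\|v-\gamma^{-2}\bar E^\top PX\big\|^2.\tag{3.2}$$
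Define
$$\gamma^*=\inf\{\gamma>0:\ (3.1)\text{ has a solution on }[0,T]\}.$$
By (3.2), the feedback $\Theta_\gamma$ achieves $\mathcal C^0\le\gamma^2\|v\|^2$. The next result shows that even a controller who knows the process $v$ cannot go below $\gamma^*$.

**Proposition 3.1.** *Suppose that, for some $N$ and $\gamma_0\ge0$, every $v\in L^2_{\mathcal F}$ admits $w\in L^2_{\mathcal F}$ with $\mathcal C^0(w,v)\le\gamma_0^2\|v\|^2$. Then (3.1) is solvable on $[0,T]$ for every $\gamma>\gamma_0$. In particular, $\gamma^*\le\hat\gamma$, and (3.1) is solvable for every $\gamma>\gamma^*$.*

*Proof.* We may take $\sigma=0$. Let $P$ be a solution on $(t_*,T]$, with $t_*\ge0$. By local existence and continuation, it suffices to bound $P$ uniformly on this interval.

Fix $\tau\in(t_*,T)$ and a unit vector $e$. Let $X^*$ start from $e$ at time $\tau$ under $w^*=\Theta_\gamma X^*$ and $v^*=\gamma^{-2}\bar E^\top PX^*$. Set $v^*=0$ before $\tau$. For $0<h<\tau$, let $\varsigma$ be the sign of $W_1(\tau)-W_1(\tau-h)$.

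Let $J(Z,w)$ be the zero-sum cost on $[\tau,T]$ with $\mathcal F_\tau$-measurable initial state $Z$, control $w$ and disturbance $\varsigma v^*$. It is convex in $(Z,w)$. By the analogue of (3.2), it equals $\mathbb E|Z|^2_{P(\tau)}$ plus a difference of two squares, both of which vanish at $(\varsigma e,\varsigma w^*)$. The tangent inequality at that point is therefore
$$J(Z,w)\ge|e|^2_{P(\tau)}+2\,\mathbb E\langle\varsigma P(\tau)e,\,Z-\varsigma e\rangle.\tag{3.3}$$

Take the control $w$ supplied by the hypothesis for $\varsigma v^*$. Let $X$ be its homogeneous state, and put $Z=X(\tau)+\varsigma e$. The state started from $Z$ is $X$ plus the free evolution of $\varsigma e$. Hence
$$J(Z,w)\le(\gamma_0\|v^*\|+M)^2-\gamma^2\|v^*\|^2\le\frac{M^2\gamma^2}{\gamma^2-\gamma_0^2},$$
with $M$ independent of $\tau,e,h$.

The sign $\varsigma$ has mean zero and is independent of $\mathcal F_{\tau-h}$. It is also a stochastic integral against $W_1$, so it is orthogonal to integrals against $W_0$. Thus only the drift on $[\tau-h,\tau]$ contributes to $\mathbb E[\varsigma X(\tau)]$. Since $\bar R\gg0$, we have $\|w\|+\|X\|\le M\|v^*\|$, so this expectation is $O(\sqrt h\,\|v^*\|)$. As $v^*$ does not depend on $h$, letting $h\to0$ in (3.3) bounds $P(\tau)$ uniformly.

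The last two assertions follow by taking $w=0$ and $w=\Theta_{\gamma_0}X$, respectively. ∎

## 4 The followers' problem and the incentive design

### 4.1 Equilibrium conditions

Let $\Pi(t)$ be the orthogonal projection of $\mathbb R^m$ onto the graph $\{\mathrm{col}[L(t)u,u]:u\in\mathbb R^{m_F}\}$. Let $\Phi$ be the transition matrix of $\tilde A$. Define
$$\begin{aligned}o_i&=\big(x_i-\tilde\Gamma_1\bar x,\ w_i,\ x_i(T)-\tilde\Gamma_2\bar x(T)\big),\\ \varphi_i(t)&=\mathbb E\Big[\Phi(T,t)^\top\tilde G\big(x_i-\tilde\Gamma_2\bar x\big)(T)+\int_t^T\Phi(r,t)^\top\tilde Q(x_i-\tilde\Gamma_1\bar x)\,dr\,\Big|\,\mathcal F_t\Big],\\ g_i&=\tilde Rw_i+\mathbf B^\top\varphi_i .\end{aligned}\tag{4.1}$$
Here $o_i$ lies in the product of the three natural $L^2$ spaces. The averages $o,\varphi,g$ are given by the same formulas with $(x_i,w_i)$ replaced by $(\bar x,w)$.

**Lemma 4.1.** *For a given affine incentive, there are linear operators $\mathcal T_N$, independent of $i$ and $v$ and bounded uniformly in $N$, such that a profile is an equilibrium if and only if*
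$$\Pi g_i+N^{-1}\mathcal T_No_i=0,\qquad1\le i\le N.\tag{4.2}$$
*Moreover, $\Pi\mathcal T_N=\mathcal T_N$.*

*Proof.* We have $\mathcal J_i=\langle\mathcal Qo_i,o_i\rangle$, where $\mathcal Q=\mathrm{diag}(\tilde Q,\tilde R,\tilde G)\ge0$. Since $o_i$ is affine in $u_{1i}$, stationarity is equivalent to optimality.

Perturb $u_{1i}$ by $u$ and put $f=\mathrm{col}[Lu,u]$. These $f$ are exactly the elements of $L^2_{\mathcal F}$ with $\Pi f=f$. The resulting increments satisfy
$$\Delta w=N^{-1}f+\mathrm{col}[K\Delta X,0],\qquad\Delta w_i=f+\mathrm{col}[K\Delta X,0].$$
By (2.2), $N\Delta X$ is a linear function of $f$, independent of $i$ and $v$ and bounded uniformly in $N$. By (2.1),
$$\Delta o_i=(x^f,f,x^f(T))+N^{-1}\mathcal S_Nf,\qquad x^f(t)=\int_0^t\Phi(t,r)\mathbf Bf\,dr,$$
where $\mathcal S_N$ has the same properties. Fubini's theorem gives $\langle\mathcal Qo_i,(x^f,f,x^f(T))\rangle=\langle g_i,f\rangle$. Thus stationarity is (4.2), with $\mathcal T_N=\Pi\mathcal S_N^*\mathcal Q$. ∎

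All our lower bounds start from the following consequence.

**Lemma 4.2.** *Let an affine incentive be $\gamma$-robust, and let $\varrho>0$. For every large $N$ there is a linear map $v\mapsto w$ such that, in the homogeneous system,*
$$\text{(a)}\ \ \mathcal C^0(w,v)\le\gamma^2\|v\|^2,\qquad\text{(b)}\ \ \|\Pi g\|\le\varrho\|w\|,\qquad\text{(c)}\ \ \bar u_0=L\bar u_1+KX.$$

*Proof.* Let $\mathcal E$ be the closed linear space of pairs $(w,v)$ whose homogeneous state satisfies (c) and $\Pi g+N^{-1}\mathcal T_No=0$. Since $\|o\|\le M\|w\|$, condition (b) holds on $\mathcal E$ for large $N$.

Fix $v$. For $\lambda\ge0$, let $w^\lambda$ be the average control in an equilibrium for $\lambda v$ with $\mathcal J_0^\gamma\le c_N$. Averaging (2.3) and (4.2) over $i$ and subtracting, we get $((w^\lambda-w^0)/\lambda,v)\in\mathcal E$ for $\lambda>0$. The triangle inequality gives
$$\mathcal C^0\Big(\frac{w^\lambda-w^0}\lambda,v\Big)^{1/2}\le\frac{(c_N+\lambda^2\gamma^2\|v\|^2)^{1/2}+c_N^{1/2}}{\lambda}\longrightarrow\gamma\|v\|\qquad(\lambda\to\infty).$$
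So the fiber of $\mathcal E$ over $v$ is nonempty. The uniformly convex functional $\mathcal C^0(\cdot,v)$ has a unique minimizer on this fiber, and the minimizer satisfies (a). It is characterized by the orthogonality of $(w,v)$ to the fiber over $0$, in the bilinear form of $\mathcal C^0$. Hence it is linear in $v$. ∎

### 4.2 A switching incentive strategy

In this subsection $m_L>n+s$. Put
$$p=\min\{3n,m\},\qquad d=p-n-s,\qquad k=m_L-n-s,\qquad\kappa=\max\{1,d/k\}.\tag{4.3}$$
For a bounded deterministic $m\times2n$ matrix function $\Theta$, let $\mathcal C_\Theta(v)$ be the value of $\mathcal C$ under the feedback $w=\Theta X$.

**Lemma 4.3.** *For every such $\Theta$ there is a uniformly bounded family $(\Theta^h)_{h>0}$ with*
$$\dim\big(\mathcal R(\tilde R^{-1}\mathbf B^\top)+\mathcal R(\Theta^h)\big)\le m_L\quad\text{for a.e. }t,\tag{4.4}$$
$$\mathcal C_{\Theta^h}(v)\le\kappa\,\mathcal C_\Theta(v)+\varepsilon_h(1+\|v\|^2),\tag{4.5}$$
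*where $\varepsilon_h\to0$ as $h\to0$, and $\varepsilon_h$ does not depend on $v$ or $N$.*

*Proof.* If $m_L\ge3n$, take $\Theta^h=\Theta$. Otherwise $1\le k<d$ and $\kappa=d/k$.

Give $\mathbb R^m$ the inner product defined by $\bar R(t)$. Choose a $p$-dimensional space $U$ containing $\mathcal R(\tilde R^{-1}\mathbf B^\top)+\mathcal R(\Theta)$. The orthogonal complement of $U\cap\ker\bar D$ in $U$ has dimension at most $s$. Hence some $(n+s)$-dimensional space $U_0\subset U$ contains both this complement and $\mathcal R(\tilde R^{-1}\mathbf B^\top)$. Let $e_1,\dots,e_d$ be an orthonormal basis of $U\ominus U_0$. Then $\bar De_j=0$. The Gram–Schmidt procedure makes all these choices measurable in $t$.

Put $\Theta_j=e_je_j^\top\bar R\Theta$ and $\Theta_0=\Theta-\sum_{j=1}^d\Theta_j$, so that $\mathcal R(\Theta_0)\subset U_0$. Let $\chi_j$ be the indicator of $[j/d,(j+k)/d)+\mathbb Z$. Each $\chi_j$ has mean $1/\kappa$, and exactly $k$ of them equal one at any point. Define
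$$\Theta^h(t)=\Theta_0(t)+\kappa\sum_{j=1}^d\chi_j(t/h)\,\Theta_j(t).$$
Then (4.4) holds, because $n+s+k=m_L$. Also $\bar D\Theta^h=\bar D\Theta$. As $h\to0$, we have in the weak-$*$ topology of $L^\infty$
$$\Theta^h\rightharpoonup\Theta,\qquad\Theta^{h\top}\bar R\Theta^h\rightharpoonup\Upsilon:=\Theta_0^\top\bar R\Theta_0+\kappa\sum_{j=1}^d\Theta_j^\top\bar R\Theta_j\le\kappa\,\Theta^\top\bar R\Theta .$$
Consequently the equi-Lipschitz functions
$$\Xi_h(t)=\int_0^t\bar B(\Theta^h-\Theta)\,dr,\qquad\Xi_h'(t)=\int_0^t(\Theta^{h\top}\bar R\Theta^h-\Upsilon)\,dr$$
tend to zero uniformly.

Let $X$ and $X^h$ be the states under $\Theta$ and $\Theta^h$. Integration by parts shows that $Z=X^h-X$ satisfies
$$Z(t)=\int_0^t(\bar A+\bar B\Theta^h)Z\,dr+\int_0^t(\bar C+\bar D\Theta)Z\,dW_0+\Xi_h(t)X(t)-\int_0^t\Xi_h\,dX .$$
Gronwall's inequality gives $\sup_t\mathbb E|Z(t)|^2\le M\|\Xi_h\|_\infty^2(1+\|v\|^2)$.

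By Itô's formula, $\Sigma(t)=\mathbb E[X(t)X(t)^\top]$ is absolutely continuous, with $|\Sigma(T)|+\int_0^T|\dot\Sigma|\,dt\le M(1+\|v\|^2)$. A second integration by parts yields
$$\Big|\mathbb E\int_0^TX^\top(\Theta^{h\top}\bar R\Theta^h-\Upsilon)X\,dt\Big|\le M\|\Xi_h'\|_\infty(1+\|v\|^2).$$
In $\mathcal C_{\Theta^h}(v)$, first replace $X^h$ by $X$ and then $\Theta^{h\top}\bar R\Theta^h$ by $\Upsilon$. The two estimates give (4.5). ∎

**Theorem 4.1.** *Let (A1)–(A2) hold and $m_L>n+s$. For every bounded feedback $\Theta$ and every $\varepsilon>0$, there are an affine incentive and $N_0$ with the following property. For all $N\ge N_0$ and all $v$, the followers have exactly one equilibrium, and it satisfies*
$$\mathcal C(w,v)\le\kappa\,\mathcal C_\Theta(v)+\varepsilon(1+\|v\|^2).$$

*Proof.* Fix $h$ with $\varepsilon_h\le\varepsilon/2$. By (4.4), there is a measurable family of $m_F$-dimensional spaces which are orthogonal, in the Euclidean sense, to $\mathcal R(\mathbf B^\top)+\mathcal R(\tilde R\Theta^h)$. Graphs of $m_L\times m_F$ matrices are dense in the compact Grassmannian of $m_F$-planes. Hence, for every $\varepsilon'>0$, there is a measurable $L$ with finitely many values such that
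$$|\Pi\mathbf B^\top|+|\Pi\tilde R\Theta^h|\le\varepsilon'\quad\text{a.e.}$$

Set $K=(I,-L)\Theta^h$. Then (2.3) says that $w_i=\Theta^hX+f_i$ with $\Pi f_i=f_i$. Profiles correspond bijectively to such families $f=(f_i)$. Condition (4.2) becomes
$$\Pi\tilde Rf_i=-\Pi\tilde R\Theta^hX-\Pi\mathbf B^\top\varphi_i-N^{-1}\mathcal T_No_i.\tag{4.6}$$

Give families the norm $\|f\|_N=(N^{-1}\sum_i\|f_i\|^2)^{1/2}$. By linear SDE estimates, $X$, $(\varphi_i)$ and $(o_i)$ are affine in $f$. Their Lipschitz constants are at most $M$, and their norms at $f=0$ are at most $M(1+\|v\|)$. Here $M$ is independent of $N$, $v$ and $L$, since $L$ does not appear in the state equations once they are written in terms of $f$.

The matrix $\Pi\tilde R\Pi$ has a uniformly bounded inverse on the range of $\Pi$. Choose $N_0$ so that $\|\mathcal T_N\|/N\le\varepsilon'$ for $N\ge N_0$. Then (4.6) is a fixed-point equation with Lipschitz constant at most $M\varepsilon'$. For small $\varepsilon'$ it has exactly one solution, and $\|f\|_N\le M\varepsilon'(1+\|v\|)$. It follows that
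$$\mathcal C(w,v)\le\mathcal C_{\Theta^h}(v)+M\varepsilon'(1+\|v\|^2).$$
Taking $M\varepsilon'\le\varepsilon/2$ completes the proof. ∎

We can now compare the two attenuation levels.

**Theorem 4.2.** *Let (A1)–(A2) hold. Then $\gamma^*\le\gamma_I$. If $m_L>n+s$, then $\gamma_I\le\sqrt\kappa\,\gamma^*$. In that case, for all $\gamma>\gamma^*$ and $\varepsilon>0$, some affine incentive has, for all large $N$, a unique equilibrium for each $v$, with*
$$\sup_v\mathcal J_0^{\sqrt\kappa\gamma}(w,v)\le\kappa V_\gamma+\varepsilon .$$

*Proof.* The first inequality follows from Lemma 4.2(a) and Proposition 3.1.

For the rest, apply Theorem 4.1 to $\Theta_\gamma$ with tolerance $\varepsilon'$. Let $X$ be the state under the direct feedback $\Theta_\gamma$, and put $\tilde v=v-\gamma^{-2}\bar E^\top PX$. Writing the equation of $X$ in terms of $\tilde v$ gives $1+\|v\|^2\le M(1+\|\tilde v\|^2)$. By (3.2), the equilibrium satisfies
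$$\mathcal J_0^{\sqrt\kappa\gamma}\le\kappa V_\gamma+\frac MN+M\varepsilon'-(\kappa\gamma^2-M\varepsilon')\|\tilde v\|^2 .$$
Take $\varepsilon'$ small and then $N$ large. ∎

## 5 Optimality of the attenuation bounds

Both constructions use a parameter $0<\delta<1$ and coefficients that are constant on the intervals $I_j=[j-1,j)$. In both,
$$v\in\mathbb R^n,\qquad\tilde A=\tilde F=0,\qquad\tilde R=I,\qquad\tilde\Gamma_2=0 .$$
The data $\xi,x,\sigma$ are arbitrary. We specify the remaining coefficients through the homogeneous equations of $y=x_0-\bar x$ and $\bar x$, whose sum is the equation of $x_0$. Only the first $s$ coordinates of $w$ will enter the diffusion. They belong to $\bar u_0$, so the models have the form (2.1) with $\operatorname{rank}D\le s$.

On a *copy interval*, $\beta$ denotes the first $n$ coordinates of $w$, and
$$\dot y=v-\beta,\qquad\dot{\bar x}=\beta,\qquad\text{leader's running cost }\ \delta^2|w|^2 .$$
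To keep $y$ small there, the leader has to move the followers' states by the amount of the disturbance. The followers foresee this at earlier times.

Since $L$ is deterministic, Lemma 4.2(b) also bounds $\|\Pi\,\mathbb Eg\|$. We use this below without comment.

### 5.1 The case $m_L\le n+s$

We may assume $m_L=n+s$. Indeed, one can replace $n$ by $n'=\min\{n,m_L\}$ and $s$ by $m_L-n'$, and then append $n-n'$ state coordinates with zero coefficients and zero weights.

Let $S$ consist of the first $s$ columns of the $n\times n$ identity matrix, and let $e$ be its first column. Put $q=\delta^{-4}$ and $\lambda=2\log(1/\delta)$.

**Example 5.1.** Let $T=5$.

- $I_1$ and $I_5$ are copy intervals.
- On $I_2$ and $I_4$, $\dot y=-\lambda y$ and $\dot{\bar x}=0$. The leader's running cost is $2\lambda(1-\delta^4)^{-1}|y|^2+|w|^2$. Each of these intervals charges the squared initial value of $y$ and multiplies $y$ by $\delta^2$.
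- On $I_3$, write $w=\mathrm{col}[\mu,\alpha,\beta,w']\in\mathbb R^s\times\mathbb R\times\mathbb R^n\times\mathbb R^{m_F-1}$, and let
$$dy=e(e^\top v-\alpha)\,dt+S(qS^\top\bar x-\mu)\,dW_0,\qquad\dot{\bar x}=\beta/q .$$
The leader's running cost is $\delta^2(q^{-2}|\mu|^2+\alpha^2+|\beta|^2+|w'|^2)$.
- The leader's terminal cost is $|y(5)|^2$.
- The followers have $\tilde Q=q^2\mathbf 1_{I_4}I$, $\tilde\Gamma_1=2I$ and $\tilde G=q^2I$.

The state part of $\mathcal C^0$ is $\mathbb E(|y(1)|^2+|y(3)|^2+|y(5)|^2)$. Put $\hat c=\mathbb E[\bar x(5)-\bar x(4)]$. On $I_3$, formula (4.1) gives $\mathbb E\varphi=q^2\hat c$, and so
$$\mathbb Eg=\mathbb E\,\mathrm{col}[\mu,\ \alpha,\ \beta+q\hat c,\ w'].\tag{5.1}$$

**Theorem 5.1.** *In Example 5.1,*
$$\gamma^*\le\sqrt2\,\delta,\qquad1\le\hat\gamma\le\frac1{1-\delta^2},\qquad\frac{1-8\sqrt{m_L}\,\delta}{1+\delta^2}\le\gamma_I\le\hat\gamma .$$
*Hence, for every type with $m_L\le n+s$ and every $\varepsilon>0$, some model satisfying (A1)–(A2) has $\hat\gamma>0$, $\gamma^*\le\varepsilon\hat\gamma$ and $(1-\varepsilon)\hat\gamma\le\gamma_I\le\hat\gamma$.*

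*Proof.* *Step 1: the levels $\hat\gamma$ and $\gamma^*$.* If $w=0$, then $\bar x=0$ and
$$y(1)=\int_{I_1}v,\qquad y(3)=\delta^2y(1)+ee^\top\int_{I_3}v,\qquad y(5)=\delta^2y(3)+\int_{I_5}v .$$
This gives the bounds on $\hat\gamma$.

Next take $\beta=v$ on $I_1\cup I_5$. On $I_3$ take $\alpha=e^\top v$ and $\mu=qS^\top\bar x$. Set all other controls to zero. Then $y=0$ and
$$\mathcal C^0\le\delta^2\|v\|^2+\delta^2\,\mathbb E|\bar x(1)|^2\le2\delta^2\|v\|^2 .$$
Proposition 3.1 gives $\gamma^*\le\sqrt2\,\delta$.

*Step 2: $\gamma_I\le\hat\gamma$.* Take $L=0$ and $K=0$. The followers' game then does not involve $v$, and their controls move their states only on $I_3$. Differentiation shows that the game has the exact potential
$$\sum_j\|u_{1j}\|^2+q^2\,\mathbb E\Big[\Big(2-\frac2N\Big)\sum_j|x_j(3)|^2-(2N-4)|\bar x(3)|^2\Big].$$
This is uniformly convex, because $N|\bar x|^2\le\sum_j|x_j|^2$. Its minimizer is an equilibrium independent of $v$. So the zero incentive is $\gamma$-robust for every $\gamma>\hat\gamma$.

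*Step 3: test disturbances.* Let an incentive be $\gamma$-robust with $\gamma\le1$. Apply Lemma 4.2 with $\varrho=\delta^2/q$. For a unit vector $z=(a,b,c)\in\mathbb R\times\mathbb R^s\times\mathbb R^n$, take
$$v=Sb\,\mathbf 1_{I_1}+ae\,\mathbf 1_{I_3}+c\,\mathbf 1_{I_5}.$$
Then $\|v\|=1$, $\|w\|\le q/\delta$ and $\|\Pi g\|\le\delta$. Define $\hat z=(\hat a,\hat b,\hat c)$, where $\hat a=\mathbb E\int_{I_3}\alpha$ and $\hat b=S^\top\mathbb E\bar x(1)$. The state equations give
$$b-\hat b=S^\top\mathbb Ey(1),\quad a-\hat a=e^\top\mathbb E[y(3)-\delta^2y(1)],\quad c-\hat c=\mathbb E[y(5)-\delta^2y(3)].$$
Therefore
$$|z-\hat z|\le(1+\delta^2)\gamma.\tag{5.2}$$

In the rest of the proof, time integrals and norms are over $I_3$. We have $\|\alpha\|,\|\beta\|\le1/\delta$. By the Itô isometry,
$$\|qS^\top\bar x-\mu\|=\Big(\mathbb E\Big|y(3)-\delta^2y(1)-e\Big(a-\int\alpha\Big)\Big|^2\Big)^{1/2}\le\frac4\delta .$$
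Since $q(\bar x(t)-\bar x(1))=\int_2^t\beta$, it follows that
$$\|\mathbb E\mu-q\hat b\|\le5/\delta.\tag{5.3}$$

*Step 4: every $\hat z$ lies near one hyperplane.* The graph of $L(t)$ has dimension $m_F$, while $w'$ has $m_F-1$ coordinates. So the graph contains a unit vector $\mathrm{col}[\ell_\mu,\ell_\alpha,\ell_\beta,0]$ with $\ell_\alpha\ge0$. Choose it measurably in $t$, depending only on $L$. Put $\ell=\mathrm{col}[\ell_\mu,\ell_\beta]\in\mathbb R^{m_L}$ and $\psi=\mathrm{col}[\hat b,\hat c]$. By (5.1) and (5.3),
$$\ell_\alpha\,\mathbb E\alpha+\ell^\top(q\psi+r_1)=r_2,\qquad\|r_1\|\le6/\delta,\quad\|r_2\|\le\delta.\tag{5.4}$$

Suppose that $\|\ell\|\ge\delta^2$. Then $\int\ell\ell^\top$ has a unit eigenvector $f$ with eigenvalue at least $\delta^4/m_L$. By (5.4),
$$q\delta^2m_L^{-1/2}|f^\top\psi|\le q\|\ell^\top\psi\|\le8/\delta .$$
In this case put $\nu=\mathrm{col}[0,f]$.

Suppose instead that $\|\ell\|<\delta^2$. Integrating (5.4) and using $0\le1-\ell_\alpha\le|\ell|$, we obtain
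$$\Big|\hat a+q\Big(\int\ell\Big)^\top\psi\Big|\le\frac7\delta\|\ell\|+\delta\le8\delta .$$
In this case let $\nu$ be the normalization of $\mathrm{col}[1,q\int\ell]$, a vector of length at least one.

In both cases the unit vector $\nu$ depends only on $L$, and $|\nu^\top\hat z|\le8\sqrt{m_L}\,\delta$ for every unit $z$. Choose $z=\nu$. Then (5.2) gives
$$1-8\sqrt{m_L}\,\delta\le\nu^\top(z-\hat z)\le(1+\delta^2)\gamma .$$
This proves the lower bound on $\gamma_I$. ∎

### 5.2 The case $n+s<m_L<3n$

Use the notation (4.3). Since $d\le2n-s$, we can write $d=d_1+d_2$ with $0\le d_1\le n$ and $0\le d_2\le n-s$. Choose matrices $S_1,S_2,S$ with $n$ rows and with $d_1,d_2,s$ orthonormal columns, such that $S_2^\top S=0$.

**Example 5.2.** Let $T=6$.

- $I_1$ and $I_6$ are copy intervals.
- On $I_2$, $I_4$ and $I_5$, both $y$ and $\bar x$ are constant. The leader's running cost is $|w|^2+\delta^{-2}|y|^2$ on $I_2\cup I_4$, and $|w|^2+\delta^{-2}|y+S_2S_2^\top\bar x|^2$ on $I_5$.
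- On $I_3$, write $w=\mathrm{col}[\mu,\alpha_1,\alpha_2,\beta,w']$, with blocks of sizes $s,d_1,d_2,n,m-p$. Put $\alpha=\mathrm{col}[\alpha_1,\alpha_2]$, and let
$$dy=S_1(S_1^\top v-\alpha_1)\,dt+\delta^{-1}S(S^\top\bar x-\mu)\,dW_0,\qquad\dot{\bar x}=\beta-S_2\alpha_2 .$$
The leader's running cost is $\delta^2|\mu|^2+|\alpha|^2+\delta^{-2}|\beta|^2+|w'|^2$.
- The leader's terminal cost is $\delta^{-2}|y(6)|^2$.
- The followers have $\tilde Q=0$ and $\tilde G=I$.

**Theorem 5.2.** *In Example 5.2, $\gamma^*\le\sqrt{1+\delta^2}$ and $\gamma_I\ge\sqrt\kappa-M\delta$, where $M$ depends only on the dimensions. Consequently, for every type with $m_L>n+s$,*
$$\sup\frac{\gamma_I}{\gamma^*}=\sqrt\kappa,$$
*where the supremum is over the models of that type which satisfy (A1)–(A2) and $\gamma^*>0$.*

*Proof.* *Step 1: the level $\gamma^*$.* Take $\beta=v$ on $I_1\cup I_6$. On $I_3$ take $\alpha_1=S_1^\top v$, $\alpha_2=S_2^\top\bar x(1)$ and $\mu=S^\top\bar x(1)$. Set all other controls to zero. Then $y=0$ and $S_2^\top\bar x(3)=0$. Moreover,
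$$|\alpha_2|^2+|\mu|^2\le|\bar x(1)|^2\le\int_{I_1}|v|^2 .$$
Hence $\mathcal C^0\le(1+\delta^2)\|v\|^2$, and Proposition 3.1 applies.

*Step 2: the response of a robust incentive.* Let an incentive be $\gamma$-robust with $\gamma\le\sqrt\kappa$. Apply Lemma 4.2 with $\varrho=\delta^2$. Let $z=(a,b,c)\in\mathbb R^d\times\mathbb R^s\times\mathbb R^n=\mathbb R^p$, with $a=(a_1,a_2)$, and take
$$v=(S_2a_2+Sb)\mathbf 1_{I_1}+S_1a_1\mathbf 1_{I_3}+(c-Sb)\mathbf 1_{I_6}.$$
Then $\|v\|^2\le3|z|^2$, and $\|v\|=|a|$ when $b=0$ and $c=0$. Below, $O(\delta)$ denotes a linear function of $z$ whose $L^2$ norm is at most $M\delta|z|$.

By Lemma 4.2(a), each of $y(1)$, $y(3)$, $y(6)$, $S_2^\top\bar x(3)$ and $\beta|_{I_3}$ is $O(\delta)$. Also $\|\alpha\|\le\gamma\|v\|$ and $\|w\|\le\gamma\|v\|/\delta$, so $\Pi g=O(\delta)$.

On copy intervals, $y+\bar x$ has derivative $v$. Thus $\bar x(1)=S_2a_2+Sb+O(\delta)$, and
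$$\bar x(t)=Sb+S_2\Big(a_2-\int_2^t\alpha_2\Big)+O(\delta),\qquad2\le t\le3 .$$
This gives in turn $\int_{I_3}\alpha_2=a_2+O(\delta)$, $\bar x(3)=Sb+O(\delta)$ and $\bar x(6)=c+O(\delta)$.

Taking expectations in the equation of $y$ gives $\mathbb E\int_{I_3}\alpha_1=a_1+O(\delta)$. The Itô isometry in the same equation gives $\delta^{-1}\|S^\top\bar x-\mu\|\le M|z|$. Hence $\mu=b+O(\delta)$ on $I_3$.

By linearity, $\mathbb E\alpha(t)=Z(t)a+Z'(t)\,\mathrm{col}[b,c]$ for deterministic matrices $Z,Z'$, where $Z$ is $d\times d$. Letting $z$ run through the standard basis, we obtain
$$\int_{I_3}\operatorname{Tr}Z\ge d-M\delta,\qquad\int_{I_3}|Z|^2\le d\gamma^2,\qquad\int_{I_3}|Z'|^2\le M.\tag{5.5}$$

*Step 3: the rank constraint.* On $I_3$ we have $\mathbb E\varphi=\mathbb E\bar x(6)=c+O(\delta)$ and
$$g=\mathrm{col}[\mu,\ \alpha_1,\ \alpha_2-S_2^\top\varphi,\ \beta+\varphi,\ w'].$$
Denote these five blocks by $g^1,\dots,g^5$, and define the fixed linear map $\Lambda g=\mathrm{col}[g^2,\,g^3+S_2^\top g^4,\,g^1,\,g^4]$. By Step 2,
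$$\Lambda(I-\Pi)\,\mathbb Eg=\mathrm{col}[\mathbb E\alpha,\,b,\,c]+O(\delta).$$
For a.e. $t$, the left side is a linear function of $z$ of rank at most $m_L$. It therefore vanishes on a space $\mathcal N(t)$ of dimension $p-m_L=d-k$. Let $r(t)$ be the norm of the matrix of the error term. Then $\|r\|\le M\delta$ and
$$\big|\mathrm{col}[\mathbb E\alpha(t),b,c]\big|\le r(t)|z|,\qquad z\in\mathcal N(t).$$

Suppose that $r(t)\le1/2$. Then $|z|\le2|a|$ on $\mathcal N(t)$, so $z\mapsto a$ is injective there. On its image, which has dimension $d-k$, we have $|Za|\le2r(1+|Z'|)|a|$. Compute the trace in an orthonormal basis whose first $d-k$ vectors span this image. The Cauchy–Schwarz inequality on the other $k$ vectors gives
$$\operatorname{Tr}Z\le\sqrt k\,|Z|+2d\,r\,(1+|Z|+|Z'|).\tag{5.6}$$
If $r(t)>1/2$, then (5.6) follows from $\operatorname{Tr}Z\le\sqrt d\,|Z|$.

Integrating (5.6) and using (5.5), we get $d\le\sqrt{kd}\,\gamma+M\delta$. Thus $\gamma\ge\sqrt\kappa-M\delta$. Letting $\delta\to0$ and using Theorem 4.2 proves the last assertion for $m_L<3n$. For $m_L\ge3n$ it follows from Theorem 4.2 alone. ∎

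**Remark 5.1.** Neither lower bound uses Lemma 4.2(c). Both therefore remain valid if $KX$ in (2.3) is replaced by processes $\theta_i[v]\in L^2_{\mathcal F}$ which the followers take as given, however these depend on $i$ and on the process $v$. Indeed, Lemma 4.1 then holds with $K=0$, and one omits (c) from the definition of $\mathcal E$. So knowledge of the disturbance does not remove the loss, as long as the common matrix $L$ is fixed in advance.

## 6 A scalar example

We finally examine the incentive of [13, Theorem 4.3]. Its CC-incentive system has two $n\times n$ unknowns besides $L$. Collect them in an $n\times2n$ matrix $Y$, with the coefficient of $x_0$ first, and substitute the algebraic constraints into the differential equations. The system becomes
$$\begin{cases}\dot Y+Y(\bar A+\bar B\Theta_\gamma+\gamma^{-2}\bar E\bar E^\top P)+\tilde A^\top Y+\big(0,\ \tilde Q(I-\tilde\Gamma_1)\big)=0,\\ Y(T)=\big(0,\ \tilde G(I-\tilde\Gamma_2)\big),\\ (L^\top,I)\big(\tilde R\Theta_\gamma+\mathbf B^\top Y\big)=0 .\end{cases}\tag{6.1}$$
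The associated incentive is (2.3) with $K=(I,-L)\Theta_\gamma$. The equation for $Y$ is linear and does not involve $L$, so only the last line is a restriction.

**Theorem 6.1.** *Take Example 5.1 with $n=m_L=m_F=1$ and $s=0$. For every $\gamma\ge\delta$, and in particular for every $\gamma>\hat\gamma$, equations (3.1) and (6.1) have bounded solutions. No incentive associated with a bounded solution is $\gamma'$-robust for any $\gamma'<1/(25\delta)$.*

*Proof.* The leader's cost and the equation of $y$ involve the state only through $y$. So we seek a solution of (3.1) with $|X|_P^2=\pi y^2$. On $I_1,I_3,I_5$ the equation is
$$\dot\pi=\omega\pi^2,\qquad\omega=\delta^{-2}-\gamma^{-2}\ge0 .$$
On $I_2$ and $I_4$ it is linear. Hence a positive solution exists on $[0,5]$, with
$$\pi(t)=\frac1{1+\omega(5-t)}\ \text{ on }I_5,\qquad\pi(3)=1+\delta^4\pi(4).$$
The feedback $\Theta_\gamma$ is $\bar u_0=\pi y/\delta^2$, $\bar u_1=0$ on $I_1,I_3,I_5$, and zero elsewhere. Along saddle trajectories we have $\dot y=-\omega\pi y$ on these three intervals, so $\pi y$ is constant on each.

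The vector $(\tilde R\Theta_\gamma+\mathbf B^\top Y)(t)X$ is the gradient $g(t)$ along the deterministic saddle trajectory started from $(t,X)$. We check the last line of (6.1) on each interval.

- On $I_2$ and $I_4$, $g=0$, so any $L$ works.
- On $I_1$ and $I_5$, the second component of $g$ vanishes, so $L=0$ works. On $I_5$ this choice is forced, because the first component equals $q^2$ at $y=0$, $\bar x=1$.
- On $I_3$, (5.1) gives $g=\mathrm{col}[\pi(3)y(3)/\delta^2,\ q\pi(4)y(3)]$. The constraint holds exactly when $L=-q\delta^2\pi(4)/\pi(3)$. In particular, $|L|\le\delta^{-2}$.

Thus (6.1) is solvable.

Suppose that an associated incentive is $\gamma'$-robust. Apply Lemma 4.2 with $\varrho=1$ and $v=\mathbf 1_{I_5}$. Then $\|w\|\le\gamma'/\delta$ and $|\mathbb Ey(4)|\le\delta^2\gamma'$. On $I_5$, condition (c) gives $\dot y=1-\pi y/\delta^2$, where $\pi/\delta^2\ge1/(1+\delta^2)\ge1/2$. Therefore $\mathbb Ey(5)=\theta\,\mathbb Ey(4)+\theta'$, with $0<\theta<1$ and $\theta'\le2(1-\exp(-1/2))<4/5$. It follows that
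$$\hat c=1+\mathbb Ey(4)-\mathbb Ey(5)\ge\tfrac15-\delta^2\gamma' .$$
On $I_3$, (5.1) reads $(L,1)\mathbb Eg=(L,1)\mathbb Ew+q\hat c$. Hence
$$q|\hat c|\le\sqrt{1+L^2}\,\big(\|\Pi g\|+\|w\|\big)\le2(1+\delta^{-2})\gamma'/\delta ,$$
so $|\hat c|\le4\delta\gamma'$. The two estimates together give $1/5\le5\delta\gamma'$. ∎

**Remark 6.1.** Theorem 6.1 does not contradict [13], whose solution concept tests the followers at the saddle-point disturbance. It shows that this test gives no $H_\infty$ guarantee when the followers respond to the actual disturbance. In the same model, the zero incentive guarantees every level above $(1-\delta^2)^{-1}$.

## 7 Conclusions

For common deterministic affine incentives and open-loop followers, we have found the exact worst-case ratio between the attenuation levels under incentives and under direct feedback. It equals $1$ for $m_L\ge3n$ and $\sqrt\kappa>1$ for $n+s<m_L<3n$. It is infinite for $m_L\le n+s$, where the open-loop threshold of [13] cannot be lowered by any fixed factor.

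The upper bound may need a large and rapidly switching incentive matrix, and the lower bounds use piecewise constant coefficients. The optimal ratio for time-invariant models is not determined here. Neither is the ratio for incentives that are nonlinear in a follower's action or that depend on his own state.

## References

[1] T. Başar, Affine incentive schemes for stochastic systems with dynamic information. *SIAM J. Control Optim.* 22 (1984), 199–210.

[2] T. Başar and P. Bernhard, *$H^\infty$-Optimal Control and Related Minimax Design Problems*, 2nd ed. Birkhäuser, 1995.

[3] R. Dennis, Robust control with commitment: a modification to Hansen–Sargent. Federal Reserve Bank of San Francisco Working Paper 2005-20.

[4] L. P. Hansen and T. J. Sargent, Robust control of forward-looking models. *J. Monetary Econ.* 50 (2003), 581–604.

[5] Y.-C. Ho, P. B. Luh and G. J. Olsder, A control-theoretic view on incentives. *Automatica* 18 (1982), 167–179.

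[6] J. Li, J. Zhang and Z. Zhu, Stackelberg games with a robust leader. arXiv:2607.21890.

[7] J. G. Matt, S. Bolognani and F. Dörfler, Optimal functional incentives for control: the linear-quadratic case with bilinear incentives. arXiv:2604.27770.

[8] H. Mukaidani, S. Irie, H. Xu and W. Zhuang, Robust incentive Stackelberg games with a large population for stochastic mean-field systems. *IEEE Control Syst. Lett.* 6 (2022).

[9] S. Sanjari, S. Bose and T. Başar, Incentive designs for Stackelberg games with a large number of followers and their mean-field limits. *Dyn. Games Appl.* 15 (2025).

[10] M. Siami, A. Olshevsky and A. Jadbabaie, Deterministic and randomized actuator scheduling with guaranteed performance bounds. arXiv:1805.00606.

[11] J. Warga, *Optimal Control of Differential and Functional Equations*. Academic Press, 1972.

[12] N. Xiang and J. Shi, Three-level multi-leader-follower incentive Stackelberg differential game with $H_\infty$ constraint. *ESAIM Control Optim. Calc. Var.* 31 (2025), Article 97.

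[13] N. Xiang and J. Shi, Robust incentive Stackelberg mean field stochastic linear-quadratic differential game with model uncertainty. arXiv:2507.04585.

[14] Y.-P. Zheng and T. Başar, Existence and derivation of optimal affine incentive schemes for Stackelberg games with partial information: a geometric approach. *Int. J. Control* 35 (1982), 997–1011.
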